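# Coercivity with Memory for Ky Fan Inequalities on Finite-Dimensional Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** The coercivity condition of Castellani and Giuli (J Optim Theory Appl 190:343–357, 2021) is not invariant under a trivial reformulation: the addition of $k$ dummy variables which the constraints force to copy the original one. We consider the condition in its strict form, where no solution lies on the test level. For equilibrium problems on a closed convex subset of $\mathbb R^n$ satisfying the other assumptions of their theorem, we determine for every $k$ when the reformulated problem is coercive. This happens exactly when there is a Leray–Schauder homotopy made of $k$ segments on the relative boundary of a bounded convex set. If the feasible set has dimension at least three, the least such $k$, when finite, is at most 2. It is at most 1 if, in addition, the bifunction is of class $C^2$ and convex in its second variable. Both bounds are attained, while in the plane every value occurs. For moving constraints we obtain one necessary and one sufficient condition.

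**Keywords** Ky Fan inequality · Quasiequilibrium problem · Coercivity condition · Continuation principle

**Mathematics Subject Classification** 47J20 · 49J40 · 55M25 · 90C33

## 1 Introduction

On an unbounded set, the solvability of a Ky Fan inequality is usually deduced from a coercivity condition. Many such conditions are available, with or without monotonicity [1,3,5,11]. The one used by Castellani and Giuli [4] applies to the general problem of Joly and Mosco [10]. It is tested on a single level set of a quasiconvex function, which can be chosen freely.

The last section of [4] suggests that a problem may become tractable after a reformulation. We examine one which carries no information on the data. We adjoin variables $x_1,\dots,x_k$ that do not enter the bifunction, and we let the constraint map shift $x_{i-1}$ into the $i$th place. The solutions and all the assumptions of [4] other than coercivity are unaffected. Nevertheless, the new problem can be coercive when the original one is not. Which problems become coercive in this way, and how many copies do they need?

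We answer both questions for equilibrium problems, with the coercivity condition taken in its strict form. Each copy is worth exactly one segment of a polygonal homotopy (Theorem 1). Unless the feasible set has dimension two, nothing is gained after the second copy, whereas in the plane every further copy covers new problems (Theorem 2).

The existence of a solution in the presence of such a homotopy is the classical continuation principle [7,8]. What is new is the exact correspondence with a convex test, together with the optimal number of variables. Two ideas from other fields are related. Calder and Siegel [2] proved that homotopies from finite-dimensional spaces into a compact manifold with finite fundamental group can be given uniformly bounded width; see [13] for spheres. This is the phenomenon behind the special role of the plane. Moreover, past values of the state are used in delayed feedback control, where an obstruction of index type is known [6,14]. We do not use the results of these papers.

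## 2 The Problem and the Notations

Let $C\subseteq\mathbb R^n$ be nonempty, closed and convex. Let $f:C\times C\to\mathbb R$ and $\varphi:C\times C\to(-\infty,+\infty]$, and suppose that $D(x)=\{y\in C:\varphi(x,y)<+\infty\}$ is never empty. The problem is to

$$\text{find }x\in C\text{ such that } f(x,y)+\varphi(x,y)\ge\varphi(x,x)\text{ for all }y\in C.\tag{1}$$

Its solutions are the points at which

$$F(x)=\{y\in C:f(x,y)+\varphi(x,y)<\varphi(x,x)\}$$

is empty. One has $F(x)\subseteq D(x)$, with equality outside $\operatorname{fix}D=\{x:x\in D(x)\}$. For $x\in\operatorname{fix}D$ put $\psi(x,y)=f(x,y)+\varphi(x,y)-\varphi(x,x)$.

The following hypotheses of [4, Theorem 1] are our *standing assumptions*: $f(x,x)=0$ on $\operatorname{fix}D$, and

- (i) $x\notin\operatorname{co}F(x)$ for all $x\in C$;
- (ii) $\operatorname{fix}D$ is closed;
- (iii) $D$ is lower semicontinuous with convex values;
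- (iv) $\operatorname{co}F$ is lower semicontinuous on $\operatorname{fix}D$;
- (v) if $x\in\operatorname{fix}D$, $\psi(x,y)=0$ and $\psi(x,z)<0$, then $\psi(x,\cdot)<0$ on the open segment $(y,z)$.

By (ii)–(iv), $\operatorname{co}F$ is lower semicontinuous on all of $C$. The standing assumptions hold if $\varphi\equiv0$ and $f$ is continuous, vanishes on the diagonal and is convex in $y$.

For $k\ge0$, write $\mathbf x=(x_0,\dots,x_k)$ and $\Delta x=(x,\dots,x)$. The *problem with memory $k$* is problem (1) on $C^{k+1}$ with data

$$f_k(\mathbf x,\mathbf y)=f(x_0,y_0),\qquad \varphi_k(\mathbf x,\mathbf y)=\varphi(x_0,y_0)+\sum_{i=1}^k\delta(y_i,\{x_{i-1}\}),$$

where $\delta$ is the indicator function. Its constraint map is

$$D_k(\mathbf x)=D(x_0)\times\{x_0\}\times\dots\times\{x_{k-1}\}.$$

Thus $\operatorname{fix}D_k=\Delta(\operatorname{fix}D)$, the standing assumptions are inherited, and the solutions are the points $\Delta x$ with $x$ solving (1).

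We call (1) *$k$-coercive* if there are a continuous quasiconvex $\mu:(\mathbb R^n)^{k+1}\to\mathbb R$ and $r\in\mathbb R$ such that

- (a) $W=C^{k+1}\cap\{\mu\le r\}$ is nonempty and bounded, and $D_k(\mathbf x)$ meets $\{\mu<r\}$ for every $\mathbf x\in W$;
- (b) for every $x\in\operatorname{fix}D$ with $\mu(\Delta x)=r$, some $y\in F(x)$ satisfies $\mu(y,x,\dots,x)<r$.

The *memory* $\kappa$ of (1) is the least such $k$, and $\kappa=\infty$ if there is none.

**Remark 1** This is the condition of [4] for the problem with memory $k$, except that (b) asks for $\psi(x,y)<0$ instead of $\psi(x,y)\le0$. By (v), the two requirements are equivalent at every $x$ which is not a solution. They are equivalent at every $x$ when $\varphi\equiv0$ and $f(x,\cdot)$ is strictly convex. Hence Examples 1–5 are valid for both versions.

**Example 1** Let $C=\mathbb R^2$, $\varphi\equiv0$ and $f(x,y)=-\langle x,y-x\rangle+\|y-x\|^2$. For $k=0$ and any $\mu,r$ satisfying (a), condition (b) fails at a point of $W$ of maximal norm. For $k=1$, let $J$ be the rotation by $\pi/2$, and take $r=1$ and

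$$\mu(x_0,x_1)=\|x_1\|^2+2\|x_0-Jx_1/2\|^2.$$

Then (a) holds, because $\mu(Jx_0/2,x_0)=\|x_0\|^2\le\frac34\mu(x_0,x_1)$. The derivatives of $f(x,\cdot)$ and $\mu(\cdot,x)$ at $x$ in the direction $x+3Jx$ are $-\|x\|^2$ and $-2\|x\|^2$, which gives (b). Therefore $\kappa=1$.

Coercivity is unaffected by passing to the affine hull of $C$, so in the proofs we assume $\operatorname{int}C\ne\emptyset$, that is, $n=\dim C$. We use three standard facts.

**(T1)** A lower semicontinuous map from a metric space to $\mathbb R^d$ with nonempty convex values has a continuous selection [12, Theorem 3.1‴]. Consequently, a continuous selection given on a closed subset extends to the whole space. Intersection with a map having open graph preserves lower semicontinuity, and a lower semicontinuous map is nonempty on an open set. All selections below are continuous.

**(T2)** Let $\alpha,\beta$ be continuous on a compact space, with $\alpha\le0$, and with $\beta<0$ wherever $\alpha=0$. Then $\alpha+t\beta<0$ everywhere for all small $t>0$.

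**(T3)** (Hopf) Maps of $S^d$ to itself with the same degree are homotopic for $d\geq 1$. Moreover, consider an oriented vector bundle of rank $d\ge2$ over a connected oriented $d$-manifold. A continuous section whose zero set is compact and has total index zero can be changed on a compact set into a nowhere vanishing section. For this, one makes the zeros finite in number, encloses them in a disc and applies the first statement; see [9, Chap. 5].

A *region* is a nonempty bounded convex set $\Omega$ which is open in $C$. The symbol $\partial\Omega$ denotes its boundary relative to $C$.

**Lemma 1** *If $M\subseteq\mathbb R^d$ is nonempty, compact and convex and $V\supseteq M$ is open, there is a smooth convex function $m$ such that $m<0$ on $M$, $\{m\le0\}\subseteq V$, and $m-\|\cdot\|$ is bounded. In particular, let $\Omega$ be a region, $A\subseteq\Omega$ nonempty and compact, and $O\supseteq\partial\Omega$ open in $C$. Then there is such a function with*

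$$m<0\text{ on }A,\qquad C\cap\{m\le0\}\subseteq\Omega,\qquad C\cap\{m=0\}\subseteq O.$$

*Proof* Take $\eta>0$ such that the $2\eta$-neighborhood of $M$ lies in $V$, and mollify $\operatorname{dist}(\cdot,M)-\eta$ with uniform error less than $\eta$. For the second claim use $M=\operatorname{co}(A\cup(\operatorname{cl}\Omega\setminus O))$ and $V=\mathbb R^n\setminus(C\setminus\Omega)$. □

In the second situation, $C\cap\{m<0\}$ is a region with boundary $C\cap\{m=0\}$, on which $\nabla m\ne0$.

## 3 The Main Result

A *continuation* on a region $\Omega$ is a continuous map $H:\partial\Omega\times[0,1]\to C$ with

$$H(x,0)\in\operatorname{co}F(x),\qquad H(x,t)\ne x,\qquad H(x,1)\in\Omega .$$

By appending a segment, $H(\cdot,1)$ can be made any constant in $\Omega$. If a continuation exists, $\partial\Omega$ contains no solution and $\Omega$ contains one. Indeed, otherwise $H(\cdot,0)$ would extend to a selection of $\operatorname{co}F$ on $\operatorname{cl}\Omega$. This selection would have fixed point index one [8], contradicting (i).

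A *$k$-chain* on $\Omega$ consists of continuous maps $g_0,\dots,g_k:\partial\Omega\to C$ such that

$$g_0(x)\in\Omega,\qquad x\notin[g_{j-1}(x),g_j(x)]\quad(1\le j\le k),\qquad g_k(x)\in\operatorname{co}F(x).\tag{2}$$

It is thus a polygonal continuation with $k$ segments, listed backwards. Repeating $g_k$ turns it into a $(k+1)$-chain. The chain is *feasible* if every $g_j$ is a selection of $D$ and $D(x)\cap\Omega\ne\emptyset$ for all $x\in\operatorname{cl}\Omega$. When $D\equiv C$, every chain is feasible.

**Theorem 1** *Let the standing assumptions hold and let $k\ge0$.*

- *(A) If some region has a feasible $k$-chain, then (1) is $k$-coercive.*
- *(B) If (1) is $k$-coercive, then some region has a $k$-chain.*

*In particular, if $\varphi$ is real-valued, then (1) is $k$-coercive if and only if some region has a $k$-chain.*

Part (B) requires a way of shortening continuations.

**Lemma 2** *Let $\dim C=n\ge3$ and let $H$ be a continuation on $\Omega$. Let $T$ be a $C^1$ vector field near $\partial\Omega$ with $\langle T(x),H(x,0)-x\rangle<0$ on $\partial\Omega$. Then some region $\Omega'$ has a 2-chain such that $\langle T(x),g_1(x)-x\rangle<0$ on $\partial\Omega'$.*

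Such a field always exists: take a smooth approximation of $x-H(x,0)$.

*Proof* We may assume $H(\cdot,1)\equiv x^0\in\Omega\cap\operatorname{int}C$. By (T1), $H$ extends to $O\times[0,1]$, for some $O\supseteq\partial\Omega$ open in $C$, with all its properties, including the inequality involving $T$. Let $m$ be given by Lemma 1 with $A=\{x^0\}$.

Consider the $C^1$ map from an open subset of $\mathbb R^{n+1}$ to $\mathbb R^{n+1}$ given by

$$(x,\lambda)\mapsto\big(w,\ m(x)+\langle w,x\rangle\big),\qquad w=\lambda T(x)-\nabla m(x).$$

By Sard's theorem it has regular values $(w,c)$ arbitrarily close to zero. Replace $m$ by $m+\langle w,\cdot\rangle-c$ for a small regular value. We still have $m(x^0)<0$, and $\Sigma=C\cap\{m=0\}$ is a compact subset of $O$. Let $\nu$ and $\hat T$ be the unit vectors along $\nabla m$ and $T$. Preimages of a regular value are isolated, so

$$Y=\{x\in\Sigma:\hat T(x)=\nu(x)\}$$

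is finite. Put $\Omega'=C\cap\{m<0\}$ and $N=\Sigma\cap\operatorname{int}C$. The set $N$ is an oriented $(n-1)$-manifold.

On $\Sigma$, let $a_t(x)$ and $b(x)$ be the unit vectors along $x-H(x,t)$ and $x^0-x$. The equality $a_t(x)=b(x)$ means that $x$ lies strictly between $H(x,t)$ and $x^0$, which forces $x\in N$. Hence the coincidence set is compact in $N\times[0,1]$. On each component of $N$, the coincidence index of $(a_t,b)$, that is, its intersection number with the diagonal, is therefore independent of $t$. It is zero because $a_1=-b$.

The vectors $a=a_0$ and $b$ lie in the open hemispheres

$$U_1(x)=\{v\in S^{n-1}:\langle\hat T(x),v\rangle>0\},\qquad U_2(x)=\{v\in S^{n-1}:\langle\nu(x),v\rangle<0\},$$

respectively. These are disjoint for $x\in Y$. For $x\in N\setminus Y$ they both contain the unit vector $e(x)$ along $\hat T(x)-\nu(x)$. The stereographic projection $\pi_x$ from $-e(x)$ maps them onto open balls of $e(x)^\perp$ containing the origin.

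Put $\alpha(x)=\pi_x(a(x))$ and $\beta(x)=\pi_x(b(x))$. Then $\alpha-\beta$ is a section of the oriented bundle $e^\perp$ over $N\setminus Y$. Its zeros are the coincidences of $a$ and $b$, and its index on each component is the coincidence index up to sign. Since $n-1\ge2$, removing $Y$ does not disconnect any component of $N$, so all these indices vanish. By (T3), there is a nowhere vanishing section $\gamma$ which equals $\alpha-\beta$ outside a compact set $E\subseteq N\setminus Y$.

Choose $\varepsilon\in(0,1)$ with $\varepsilon(\beta+\gamma)(x)\in\pi_x(U_1(x))$ on $E$. Choose a continuous $s:\Sigma\to[\varepsilon,1]$ which equals $\varepsilon$ on $E$ and equals 1 outside a compact set $E'\subseteq N\setminus Y$. Define

$$a'=\pi_x^{-1}\big(s(\beta+\gamma)\big),\qquad b'=\pi_x^{-1}(s\beta)$$

on $N\setminus Y$, and $a'=a$, $b'=b$ elsewhere. These maps are continuous, and $a'\in U_1$, $b'\in U_2$ and $a'\ne b'$ on $\Sigma$.

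Finally, set $g_0=x+\tau b'$, $g_1=x-\tau a'$ and $g_2=H(\cdot,0)$. For small $\tau>0$, the first two maps take values in $C$: on $E'$ because $E'\subseteq\operatorname{int}C$, and elsewhere by convexity. Also $m(g_0)<0$, since $b'\in U_2$. We have $x\notin[g_0,g_1]$ because $a'\ne b'$. We have $x\notin[g_1,g_2]$ because both $g_1-x$ and $g_2-x$ have negative inner product with $T(x)$. □

*Proof of Theorem 1(A)* By (T1), extend the $g_j$ to selections of $D$ on $C$ in such a way that $g_0(\operatorname{cl}\Omega)\subseteq\Omega$ and the last two conditions of (2) hold on a set $O\supseteq\partial\Omega$ open in $C$.

Call a convex function $\mu$ on $(\mathbb R^n)^{j+1}$ with bounded sublevel sets *$j$-admissible* if

- it satisfies (a) with memory $j$ and $r=0$;
- the compact set $\Sigma_\mu=\{x\in\operatorname{fix}D:\mu(\Delta x)=0\}$ lies in $O$, and for some $\tau\in(0,1]$,

$$\mu\big(x+\tau(g_j(x)-x),x,\dots,x\big)<0\quad\text{for all }x\in\Sigma_\mu.\tag{3}$$

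The function $m$ given by Lemma 1 with $A=g_0(\operatorname{cl}\Omega)$ is 0-admissible. From a $j$-admissible $\mu$, with $j<k$, we construct a $(j+1)$-admissible $\mu'$. Put $X=C^{j+1}$.

*Step 1: we may assume that $\mu$ is strictly convex.* Consider $\mu_\varepsilon=\mu+\varepsilon\|\cdot\|^2$. A selection of $D_j\cap\{\mu<0\}$ on $X\cap\{\mu\le0\}$ has compact range, on which $\mu_\varepsilon<0$ for small $\varepsilon>0$. Thus (a) persists. As $\varepsilon\to0$, the sets $\Sigma_{\mu_\varepsilon}$ are uniformly bounded and their limit points lie in $\Sigma_\mu$, by (ii). Thus the second requirement persists as well.

*Step 2: the construction.* Let $W=X\cap\{\mu\le0\}$ and $B=X\cap\{\mu=0\}$. By (3) and two applications of (T1), there is a selection $\sigma$ of $D_j$ on $X$ with $\mu\circ\sigma<0$ on $W$ and

$$\sigma(\Delta x)=\big(x+\tau(g_j(x)-x),x,\dots,x\big)\qquad(x\in\Sigma_\mu).$$

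For $x\in\Sigma_\mu$ put

$$q(x)=-\frac{g_j(x)-x}{\|g_j(x)-x\|}-\frac{g_{j+1}(x)-x}{\|g_{j+1}(x)-x\|}.$$

By (2), $q(x)$ has negative inner product with both $g_j(x)-x$ and $g_{j+1}(x)-x$. Since $\sigma(\mathbf z)\ne\mathbf z$ on $B$, (T1) gives a continuous $Q:B\to(\mathbb R^n)^{j+1}$ with

$$\langle Q(\mathbf z),\sigma(\mathbf z)-\mathbf z\rangle<0\quad(\mathbf z\in B),\qquad Q(\Delta x)=(q(x),0,\dots,0)\quad(x\in\Sigma_\mu).$$

Let $\mathcal G$ be the compact set of pairs $(\mathbf z,\xi)$ with $\mathbf z\in B$ and $\xi$ a subgradient of $\mu$ at $\mathbf z$. For such a pair and $\mathbf u\in W$, strict convexity gives

$$\langle\xi,\mathbf u-\mathbf z\rangle\le0,\quad\text{with equality only if }\mathbf u=\mathbf z.\tag{4}$$

For $\lambda>0$ define the convex function

$$\ell(\mathbf u,\mathbf v)=\max_{(\mathbf z,\xi)\in\mathcal G}\big\{\langle\xi,\mathbf v-\mathbf z\rangle+\lambda\langle Q(\mathbf z),\mathbf u-\mathbf v\rangle\big\},$$

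with $\ell\equiv-\infty$ if $B=\emptyset$. By (4) and (T2), applied on $W\times\mathcal G$, we can fix $\lambda$ so that $\ell(\sigma(\mathbf u),\mathbf u)<0$ on $W$. By compactness there is $\rho\in(0,1)$ such that

$$\ell(\sigma(\mathbf u),\mathbf u)<0\ \text{ and }\ \mu(\sigma(\mathbf u))<0\qquad\text{whenever }\mathbf u\in X,\ \mu(\mathbf u)\le\rho.\tag{5}$$

Writing $\mathbf u=(x_0,\dots,x_j)$ and $\mathbf v=(x_1,\dots,x_{j+1})$, set

$$\mu'(x_0,\dots,x_{j+1})=\max\{\ell(\mathbf u,\mathbf v),\ \mu(\mathbf u)-\rho,\ \mu(\mathbf v)-1\}.$$

This function is finite and convex, and its sublevel sets are bounded.

*Step 3: condition (a).* Let $\mathbf u\in X$ with $\mu(\mathbf u)\le\rho$, and let $y$ be the first component of $\sigma(\mathbf u)$. The first $j+1$ components of $(y,\mathbf u)$ form $\sigma(\mathbf u)$, so $\mu'(y,\mathbf u)<0$ by (5). In particular $C^{j+2}\cap\{\mu'\le0\}$ is nonempty. Every point of this set has the form $(\mathbf u,x_{j+1})$ with $\mu(\mathbf u)\le\rho$, and its image under $D_{j+1}$ contains $(y,\mathbf u)$. This proves (a).

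*Step 4: the diagonal.* For $x\in C$, the numbers $\mu'(\Delta x)$ and $\mu(\Delta x)$ have the same sign. When $\mu(\Delta x)\le0$, this follows from (4). When $\mu(\Delta x)>0$, join $\Delta x$ to a point $\mathbf w\in X$ with $\mu(\mathbf w)<0$. The open segment meets $B$ at some $\mathbf z$. Any subgradient $\xi$ at $\mathbf z$ satisfies $\langle\xi,\mathbf w-\mathbf z\rangle<0$, and hence $\langle\xi,\Delta x-\mathbf z\rangle>0$. It follows that $\Sigma_{\mu'}=\Sigma_\mu$.

Let $x\in\Sigma_\mu$. At the point $(x+td,x,\dots,x)$, the term $\ell$ equals

$$\max_{\mathcal G}\big\{\langle\xi,\Delta x-\mathbf z\rangle+t\lambda\langle Q(\mathbf z),(d,0,\dots,0)\rangle\big\},$$

and the other two terms of $\mu'$ are negative for small $t$. By (4) and (T2),

$$\langle q(x),d\rangle<0\ \Longrightarrow\ \mu'(x+td,x,\dots,x)<0\ \text{ for all small }t>0.\tag{6}$$

For $d=g_{j+1}(x)-x$, applying (T2) on $\Sigma_\mu\times\mathcal G$ gives one $t$ valid for all $x$. Hence $\mu'$ is $(j+1)$-admissible.

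*Step 5: condition (b).* After $k$ constructions we have a $k$-admissible function satisfying (6), with $\langle q(x),g_k(x)-x\rangle<0$. If $k=0$, the same is true of $m$ with $q=\nabla m$. Since $g_k(x)\in\operatorname{co}F(x)$, some $y\in F(x)$ satisfies $\langle q(x),y-x\rangle<0$. By (v), $x+t(y-x)\in F(x)$ for $t\in(0,1)$. Now (6) gives (b). □

*Proof of Theorem 1(B)* Let $\mu,r$ satisfy (a) and (b), and put $L=\{\mu<r\}$. Take a selection $\sigma$ of $D_k\cap L$ on $W$. By Brouwer's theorem it has a fixed point, necessarily of the form $\Delta x^0$. Hence $\Omega_0=\{x\in C:\Delta x\in L\}$ is a region.

The lower semicontinuous map

$$x\mapsto\{y\in\operatorname{co}F(x):(y,x,\dots,x)\in L\}$$

has convex values. They are nonempty on $\partial\Omega_0$, by (b) at the points of $\operatorname{fix}D$ and by (a) at the others. So this map has a selection $g$ on the closure of a bounded set $O\supseteq\partial\Omega_0$ open in $C$.

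*Step 1: smoothing.* Let $M$ be the convex hull of

$$\sigma(W)\ \cup\ \{(g(x),x,\dots,x):x\in\operatorname{cl}O\}\ \cup\ \Delta(\operatorname{cl}\Omega_0\setminus O).$$

It is a compact subset of $W\cap L$, and $\sigma(M)\subseteq M$. Lemma 1 gives a smooth convex $\tilde\mu$ with $\tilde\mu<0$ on $M$ and $\{\tilde\mu\le0\}\subseteq L$. Put $m(x)=\tilde\mu(\Delta x)$ and $\Omega=C\cap\{m<0\}$. This is a region containing $x^0$, and $\partial\Omega=C\cap\{m=0\}\subseteq O$.

*Step 2: averaging along orbits.* For $x\in\partial\Omega$, let $\mathbf y_1=(g(x),x,\dots,x)$ and $\mathbf y_{j+1}=\sigma(\mathbf y_j)$. All these points lie in $M$. They have the form $\mathbf y_j=(y_j,\dots,y_{j-k})$, where $y_j=x$ for $j\le0$. The map

$$G(x,t)=(1-t)\sum_{j\ge1}t^{j-1}y_j\in C$$

is continuous on $\partial\Omega\times[0,1)$. Summing componentwise, we obtain

$$\big(x+t^i(G(x,t)-x)\big)_{i=0}^k=(1-t)\sum_{j\ge1}t^{j-1}\mathbf y_j\in M.\tag{7}$$

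Write $\nabla\tilde\mu(\Delta x)=(p_0(x),\dots,p_k(x))$ and $p(x,t)=\sum_{i=0}^kt^ip_i(x)$. We have $\tilde\mu(\Delta x)=0$ and $p(x,1)=\nabla m(x)$. The gradient inequality and (7) therefore give

$$\langle p(x,t),G(x,t)-x\rangle<0\quad(0\le t<1),\qquad\langle p(x,1),x^0-x\rangle<0.\tag{8}$$

In particular $G(x,t)\ne x$. As $t\to1$, the distance between the point (7) and $\Delta G(x,t)$ tends to zero uniformly in $x$. So $G(\cdot,t_*)$ takes values in $\Omega$ for some $t_*\in(0,1)$, and $G(x,t_*t)$ is a continuation on $\Omega$.

*Step 3: the chain.* If $k=0$, then $g$ is a 0-chain, since $g(x)\in M$. If $k\ge2$ and $n\ge3$, Lemma 2 gives a 2-chain, hence a $k$-chain.

In the remaining cases we find continuous fields $q_0,\dots,q_k$ on $\partial\Omega$ with three properties: $q_0=p(\cdot,1)$; $q_k$ is a positive multiple of $p(\cdot,0)$; and every vector in $[q_j(x),q_{j+1}(x)]$ is a positive multiple of $p(x,t)$ for some $t\in[0,1]$. Note that $p(x,t)\neq0$ on $[0,1]$, by (8).

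- *Case $k=1$ or $n=1$.* Take $q_0=\dots=q_{k-1}=p(\cdot,1)$ and $q_k=p(\cdot,0)$. This works because $p(x,\cdot)$ is affine or has constant sign, respectively.
- *Case $n=2$.* Regard $p(x,\cdot)$ as a complex polynomial of degree at most $k$. Let $\Theta(x)$ be the change of its argument as $t$ goes from 1 to 0. The function $\Theta$ is continuous. Each linear factor contributes less than $\pi$ in absolute value, so $|\Theta|<k\pi$. Take $q_j=e^{\mathrm ij\Theta/k}p(\cdot,1)$. The third property follows from the intermediate value theorem.

For $j<k$, the convex set

$$\{y\in C:\langle q_j(x),y-x\rangle<0,\ \langle q_{j+1}(x),y-x\rangle<0\}$$

is nonempty. Otherwise, separation in $\mathbb R^2$ would give a convex combination of $q_j(x)$ and $q_{j+1}(x)$ which is nonnegative on $C-x$, contradicting (8). Let $g_j$ be a selection of this map, and let $g_k=g$.

Both $g_{j-1}(x)-x$ and $g_j(x)-x$ have negative inner product with $q_j(x)$, so $x\notin[g_{j-1}(x),g_j(x)]$. Finally, since $q_0=\nabla m$, replacing $g_0$ by $x+\tau(g_0-x)$ with small $\tau>0$ gives $g_0(x)\in\Omega$. □

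## 4 Particular Cases

We now determine the possible values of the memory for fixed constraints, and then show what changes when the constraints move.

### 4.1 The Case $\varphi\equiv0$

**Theorem 2** *Let $\varphi\equiv0$ and let the standing assumptions hold. Then $\kappa<\infty$ if and only if some region has a continuation. In that case:*

1. *$\kappa=0$ if $\dim C\le1$;*
2. *$\kappa\le2$ if $\dim C\ge3$;*
3. *$\kappa\le1$ if $\dim C\ge3$, $f$ is of class $C^2$ near $C\times C$, and each $f(x,\cdot)$ is convex on $C$.*

*The last two bounds are attained on $C=\mathbb R^n$ for every $n\ge3$. On $C=\mathbb R^2$, every nonnegative integer is the memory of a $C^\infty$ bifunction which is strongly convex in its second variable.*

*Proof* Every chain yields a continuation. Conversely, if $H$ is a continuation, the maps $g_j=H(\cdot,1-j/k)$ form a chain for large $k$, by uniform continuity. The first claim now follows from Theorem 1.

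If $\dim C\le1$, then $\partial\Omega$ is finite and all the vectors $g_j(x)-x$ of a chain have the same direction. By (v), $x+\tau(g_k(x)-x)$ is a 0-chain for small $\tau>0$.

Item 2 follows from Lemma 2 and Theorem 1.

For item 3, let $T(x)=\nabla_yf(x,x)$. By convexity, $\langle T(x),y-x\rangle\le f(x,y)$, so Lemma 2 applies with this field. For small $\tau>0$, the map $x+\tau(g_1(x)-x)$ is a selection of $F$ on $\partial\Omega'$. Together with $g_0$ it forms a 1-chain.

The remaining assertions are proved in Examples 2–4. □

If $C=\mathbb R^n$ with $n\ge2$, and $g$ is a selection of $\operatorname{co}F$ on $\partial\Omega$, then by (T3) a continuation exists as soon as $x-g(x)$ has degree one.

**Example 2** (Memory 1) Let $n\ge3$, $C=\mathbb R^n$, $h(x)=-x_1^2-x_2^2+x_3^2+\dots+x_n^2$ and

$$f(x,y)=\langle\nabla h(x),y-x\rangle+\|y-x\|^2.$$

The map $x-\nabla h(x)/2$ is a selection of $F$ on the unit sphere, and $\nabla h$ has degree one there. Hence $\kappa\le1$. Suppose that (a) holds with $k=0$, and let $\bar x$ minimize $h$ on $W$. Since $h$ has no local minimum, $\mu(\bar x)=r$. But $f(\bar x,\cdot)\ge0$ on $W$, so (b) fails. Thus $\kappa=1$.

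**Example 3** (Memory 2) Let $n\ge3$ and $C=\mathbb R^n$. Choose disjoint closed caps $A_1,\dots,A_{2l}$ of $S^{n-1}$ such that every open cap of angular radius $\pi/4$ contains one of them. Let $u_i:S^{n-1}\to S^{n-1}$ be a continuous map of degree $1+(-1)^i$ which is the identity outside the interior of $A_i$. The map $u$ which equals $u_i$ on each $A_i$, and the identity elsewhere, has degree one. Put $T(x)=\|x\|u(x/\|x\|)$, $T(0)=0$ and

$$f(x,y)=\langle T(x),y-x\rangle+\tfrac1{\sqrt2}\|x\|\,\|y-x\|+\|y-x\|^2.$$

This bifunction is continuous and strongly convex in $y$. For $x\ne0$ we have $x-T(x)/4\in F(x)$, and every vector of $F(x)-x$ makes an angle less than $\pi/4$ with $-T(x)$. Hence 0 is the only solution and $\kappa\le2$.

Suppose that $g_0,g_1$ is a 1-chain on a region $\Omega$. Then $0\in\Omega$. Let $\bar x$ be a point of $\partial\Omega$ of least norm $\rho$. The open ball $B_\rho$ centered at 0 lies in $\Omega$, and so $\langle x,\bar x\rangle\le\rho^2$ on $\operatorname{cl}\Omega$. Choose a cap $A_i$ whose points make an angle less than $\pi/4$ with $\bar x$, and let

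$$A=\{x\in\partial\Omega:x/\|x\|\in A_i\}.$$

For $x\in A$ we have $\|x\|<\sqrt2\rho$. Hence every ray from $x$ making an angle less than $\pi/4$ with $-x$ meets $B_\rho$.

The polygonal path with vertices

$$-T(x),\quad g_1(x)-x,\quad g_0(x)-x,\quad -x$$

is a homotopy of nonvanishing fields on the disc $A$. On the rim of $A$ we have $T(x)=x$. So all four vertices lie in the convex cone $\{t(z-x):t>0,\ z\in\Omega\}$, which does not contain 0. On the rim, the homotopy can therefore be contracted linearly to the stationary one. By homotopy extension, $u|_{A_i}$ is homotopic to the inclusion relative to the rim. This gives $\deg u_i=1$, a contradiction. By Theorem 1, $\kappa=2$.

**Example 4** (Every memory in the plane) Let $C=\mathbb R^2=\mathbb C$ and fix an integer $j\ge0$. Put

$$\omega(x)=\big(j+\tfrac12\big)\pi\,\frac{\operatorname{Im}x}{|x|},\qquad T(x)=e^{-1/|x|^2}e^{\mathrm i\omega(x)}x,\qquad T(0)=0.$$

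The bifunction $f(x,y)=\langle T(x),y-x\rangle+|y-x|^2$ is of class $C^\infty$, and 0 is its only solution. Since $|\omega|/(j+1)<\pi$, the maps

$$g_l(x)=x-\tau\exp\Big(\mathrm i\,\frac{l+1/2}{j+1}\,\omega(x)\Big)x,\qquad l=0,\dots,j,$$

form a $j$-chain on the unit disc for small $\tau>0$.

Conversely, let $g_0,\dots,g_k$ be a chain on a region $\Omega$, so that $0\in\Omega$. The polygonal path with vertices $-x,\ g_0(x)-x,\dots,g_k(x)-x,\ -T(x)$ avoids the origin. Its total change of argument $\Theta(x)$ is continuous in $x$. The last segment contributes less than $\pi/2$ in absolute value, and each of the others less than $\pi$. Thus $|\Theta|<(k+\frac32)\pi$.

The function $\Theta-\omega$ takes values in $2\pi\mathbb Z$, so it is constant on the curve $\partial\Omega$. Since $\omega$ takes both values $\pm(j+\frac12)\pi$ there, we get $2j+1<2k+3$, that is, $k\ge j$. By Theorem 1, $\kappa=j$.

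When $C\neq\mathbb R^n$, index one does not guarantee a finite memory.

**Example 5** Let $C=\mathbb R\times[0,1]\subseteq\mathbb C$, $T(x)=x_1e^{2\pi\mathrm ix_2}$ and $f(x,y)=\langle T(x),y-x\rangle+|y-x|^2$. The solutions are those of the variational inequality for $T$, and they form the segment $\{0\}\times[0,1]$. This segment has index one. Indeed, the perturbed field $T+(0,\varepsilon)$ has the three nondegenerate solutions $(0,0)$, $(-\varepsilon,\frac14)$ and $(\varepsilon,\frac34)$, with indices $1$, $-1$ and $1$.

Suppose that $H$ is a continuation on $\Omega$. Then $\Omega$ contains the whole segment, and we may take $H(\cdot,1)\equiv(0,\frac12)$. The set $\partial\Omega\cap\{x_1>0\}$ contains an arc $\Gamma$ joining the lower side of $C$ to the upper side. Choose a continuous argument $\vartheta(x,t)$ of $H(x,t)-x$ on $\Gamma\times[0,1]$ with $\vartheta\in[0,\pi]$ at the lower endpoint. At the upper endpoint $\vartheta\in[\pi,2\pi]+2\pi l$, where the integer $l$ does not depend on $t$.

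For $t=1$ we have $\vartheta\in(\pi/2,3\pi/2)$ on $\Gamma$, so $l=0$. For $t=0$, $\vartheta$ differs from $\pi+2\pi x_2$ by less than $\pi/2$, so $l=1$. This contradiction shows that $\kappa=\infty$.

### 4.2 The Case $\varphi(x,y)=\delta(y,K(x))$

Here (1) is a quasiequilibrium problem with $D=K$. Suppose that $K(x)$ meets a region $\Omega$ for every $x\in\operatorname{cl}\Omega$, and that $\Omega$ has a continuation with $H(x,t)\in K(x)$. Subdividing $[0,1]$ produces a feasible chain, so the memory is finite by Theorem 1(A). Feasibility cannot be omitted.

**Example 6** Let $C=\mathbb R^2$, $f\equiv0$ and $K(x)=\{2x\}$. The maps $g_0=0$, $g_1=x+Jx$ and $g_2=2x$ form a 2-chain on the unit disc. If (a) held for some $k$, the projection of $W$ onto its first component would be a bounded set with nonempty interior which is invariant under $x\mapsto2x$. This is impossible, so $\kappa=\infty$.

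## 5 Conclusions and Further Developments

For equilibrium problems under the assumptions of [4], the strict coercivity condition with $k$ dummy variables is equivalent to the existence of a continuation with $k$ segments. The resulting hierarchy is trivial on the line and infinite in the plane. In higher dimension it stops at the second level, and at the first for $C^2$ bifunctions which are convex in the second variable.

Two questions remain open. For moving constraints, Theorem 1 gives a necessary condition and a sufficient one, but we have no exact criterion. Moreover, our test functions are built for a single level. We do not know when one function can serve all large levels, in the manner of [11].
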